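# Inferring the distance to instability of heterogeneous networks from a single unit

Claude

*Autonomous unpublished manuscript*

**Multistep regression infers the stability of a homogeneous network from the activity of one unit. In a heterogeneous network with excitation and inhibition, that unit reports a superposition of $N$ modes, which may cancel. We prove that the decay rate of the slowest mode can be inferred nevertheless. This holds for every strongly connected wiring diagram, every recorded unit and arbitrary polynomially bounded mean weights, provided the existing weights carry an inverse-polynomial amount of independent disorder. If the wiring has diameter $D$, a recording of length $N^{O(D\log N)}$ determines the spectral radius to any fixed precision below the distance to instability. With all-to-all wiring, length $N^{O(1/\delta)}$ determines the autocorrelation time to relative error $\delta$, even at inverse-polynomial distance from criticality. No estimator improves either exponent by more than a constant factor.**

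How long must one record a single unit to learn how close the whole network is to instability? Wilting and Priesemann [1] studied systems whose total activity is a process with a first order autoregressive representation (PAR) and branching ratio $m$. They showed that the autocorrelation of a subsample is $r_k=b\,m^k$, where only $b$ depends on the sampling. Their multistep regression (MR) estimator thus recovers $m$ and the autocorrelation time $\tau=-1/\log m$. For one unit, this argument requires homogeneity, because the unit must on average be proportional to the population. Cortical networks are heterogeneous, and a general theory of inference under subsampling is still lacking [2].

Here, we answer the question for networks of $N$ units whose activity vector obeys

$$\langle X_{t+1}\mid X_t\rangle=WX_t+h. \tag{1}$$

The weights $W_{ij}$ may have either sign, and $W$ may be far from normal. Stability is governed by the spectral radius $m$ of $W$, which equals the branching ratio in the homogeneous case. We observe one coordinate $a_t$ of $X_t$ for $T$ time steps.

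Two effects obstruct the inference. First, the slowest mode can be invisible. Suppose two hidden units have self-coupling $u$, mutual coupling $v$ and otherwise identical connections. Their difference then decays by the factor $u-v$ per step and affects no other unit. Second, non-normal networks can sustain transients that last much longer than their eigenvalues suggest.

Existing theory does not control these effects. Structural observability [3] describes when exact invisibility is non-generic, but it gives no amplitudes. Observable eigenvalues can be recovered from exact partial observations [4,5], yet with noise and few channels the recovery of all eigenvalues is severely ill-conditioned [6]. Finite-sample estimates of the spectral radius use the full state [7], and polynomial guarantees for partially observed systems assume a well-conditioned observability matrix [8].

We assume instead that each existing weight is random with a density bounded by a power of $N$. For example, one may take any network and perturb its existing weights by $N^{-10}$. This is the viewpoint of smoothed analysis [9]. Random perturbations are known to regularize eigenvectors when they act on all entries [10] or on randomly placed entries [11]. In our setting the wiring is prescribed, and no connection may be added.

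Since $r_k$ may oscillate, we replace the MR fit by an envelope. Our estimate $\hat m$ is the smallest $\theta\ge0$ with

$$|\hat r_k|\le B\,\theta^k+T^{-1/4}\qquad\text{for all }1\le k\le T^{1/8}. \tag{2}$$

It uses neither the wiring nor a reconstruction of $W$.

**Arbitrary wiring.** Suppose every unit reaches every other through at most $D$ connections, and $m\le1-\eta$. For a suitable $B$, the error $|\hat m-m|$ is at most $\eta$ with high probability once

$$\log T\ \ge\ C\,\eta^{-8}\,D\,\log^2N \tag{3}$$

(Corollary S7). The recording length is therefore quasi-polynomial for every network of logarithmic diameter. The order $D\log^2N$ is optimal (Theorem S11). Even at $D=3$, no polynomial recording length suffices for all wiring diagrams, because small feedback circuits can act as notch filters that survive the disorder.

**All-to-all wiring.** When all $N^2$ weights are disordered, the relation found in [1] holds at every lag up to polynomial factors,

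$$(N(k+1))^{-C}\,m^k\ \le\ |r_k|\ \le\ (N(k+1))^{C}\,m^k \tag{4}$$

(Theorem S8). As a result, $T=N^{\Theta(1/\delta)}$ is sufficient, and in the worst case necessary, to infer $\tau$ with relative error $\delta$ (Corollary S9, Theorem S11).

The proofs rest on one observation: at random weights, a rational function of moderate degree is not much smaller than its derivatives. If the recorded autocorrelation decayed too fast, so would its derivatives with respect to all weights. These derivatives involve responses between hidden units, and we show that they cannot all miss the dominant eigenvalue.

Our results concern the order of growth of $\log T$. The constants are not suited to experimental design, and the power of $\eta$ in Eq. (3) is not claimed to be optimal. As in [1], the dynamics are linear in the mean and the drive is uncorrelated in time. Within this framework, the single-unit inference proposed in [1] does not depend on homogeneity. Weak disorder suffices, and its cost is set by the diameter of the network.

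# Supplementary material

## Supp. 1 Heterogeneous networks

A *wiring diagram* is a strongly connected directed graph on $N\ge2$ units, with loops allowed and diameter $D$. An edge $e=(i,j)$ leads from $j$ to $i$ and carries the weight $w_e=W_{ij}$. All other entries of $W$ are zero. We write $\partial_e=\partial/\partial w_e$ and denote the standard basis vectors by $\mathbf e_j$. Norms are Euclidean or operator norms.

**Definition S1 (Heterogeneous PAR).** A heterogeneous PAR with parameter $L\ge N$ satisfies three conditions.

(i) The weights $w_e$ are independent real random variables with densities at most $L$, and $\|W\|\le L$.

(ii) Given $W$ with spectral radius $m<1$, the process $X_{t+1}=WX_t+h+\xi_{t+1}$ is stationary. Its noise satisfies $\langle\|\xi_t\|^4\rangle\le L^4$ and
$$\langle\xi_{t+1}\mid\mathcal F_t\rangle=0,\qquad \mathrm{Cov}[\xi_{t+1}\mid\mathcal F_t]=Q+\mathcal L(X_t-\langle X_t\rangle).$$
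Here $\mathcal F_t$ is the past, and $\mathcal L$ is a linear map of norm at most $L$.

(iii) The matrix $Q$ does not depend on $W$, and its eigenvalues lie in $[1/L,L]$.

This includes vector AR(1) processes, for which $\mathcal L=0$. It also includes Poisson branching networks whose drive is adjusted to prescribed mean rates, for which $Q$ is the diagonal matrix of these rates. The main text refers to $L=N^{O(1)}$.

Throughout, $L$ exceeds a sufficiently large absolute constant, and $C$ denotes absolute constants that may change between occurrences.

The recorded unit is $o$, so $a_t=\mathbf e_o^\top X_t$. With $\Sigma=\sum_{l\ge0}W^lQ(W^\top)^l$, its autocovariance and autocorrelation are

$$c(k)=c(k;Q)=\mathbf e_o^\top W^k\,\Sigma\,\mathbf e_o,\qquad r_k=c(k)/c(0).$$

The function $c(k;Q)$ is linear in $Q$. Since $\Sigma-W\Sigma W^\top=Q$, it is also a ratio of polynomials of degree at most $2N^2+k$ in the weights. With $\Gamma=\sum_{k\ge0}\|W^k\|$ we have

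$$1/L\le c(0)\le\|\Sigma\|\le L\Gamma^2,\qquad |r_k|\le L^2\Gamma^2\|W^k\|. \tag{S1}$$

## Supp. 2 Envelope estimation

**Definition S2 (Envelope estimator).** Let $\bar a$ be the mean of $a_1,\dots,a_T$. Let $\hat c(k)$ be the mean of $(a_t-\bar a)(a_{t+k}-\bar a)$ over $t\le T-k$, and let $\hat r_k=\hat c(k)/\hat c(0)$, with $0/0=0$. For $B\ge1$, define

$$\hat m=\max_{1\le k\le T^{1/8}}\left(\frac{(|\hat r_k|-T^{-1/4})_+}{B}\right)^{1/k},\qquad \hat\tau=-1/\log\hat m .$$

**Lemma S1.** *Given $W$ with $m<1$, the probability that $|\hat r_k-r_k|>T^{-1/4}$ for some $k\le T^{1/8}$ is at most $(L\Gamma)^CT^{-1/16}$.*

*Proof.* We may center $X_t$. Then $X_t=\sum_lW^l\xi_{t-l}$ has $L^4$ norm at most $L\Gamma$. For $Y_t=X_tX_t^\top-\Sigma$, iterating condition (ii) gives

$$\langle Y_{t+u}\mid\mathcal F_t\rangle=W^uY_t(W^\top)^u+\sum_{v<u}W^{u-1-v}\,\mathcal L(W^vX_t)\,(W^\top)^{u-1-v}.$$

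The $L^2$ norms of these expressions sum over $u$ to at most $(L\Gamma)^C$. Moreover, $\langle a_sa_{s+k}-c(k)\mid\mathcal F_s\rangle=\mathbf e_o^\top W^kY_s\mathbf e_o$.

Use these two facts at lags above $k$, and Cauchy–Schwarz at the other lags. The absolute autocovariances of the sequence $(a_ta_{t+k})_t$ then sum to at most $(k+1)(L\Gamma)^C$. Those of $(a_t)_t$ sum to at most $(L\Gamma)^C$. Hence

$$\langle|\hat c(k)-c(k)|\rangle\le(L\Gamma)^C\sqrt{(k+1)/T}.$$

By Markov's inequality and a union bound, all errors with $0\le k\le T^{1/8}$ are at most $T^{-1/4}/(4L)$, except with the stated probability. The claim follows from $c(0)\ge1/L$ and $|r_k|\le1$. ∎

## Supp. 3 Consequences of disorder

**Lemma S2.** *Let $f$ be a ratio of complex polynomials of degree at most $d$ in the weights. For every edge $e$ and every $t>0$,*
$$\mathrm P\big[\,|\partial_ef|>t|f|\,\big]\le 8d^2L/t .$$

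*Proof.* Fix the other weights. If $f$ vanishes identically in $w_e$, the event does not occur. Otherwise $|\partial_ef/f|\le\sum_\zeta|w_e-\zeta|^{-1}$, where $\zeta$ runs over at most $2d$ zeros and poles. The event forces $w_e$ to lie within $2d/t$ of one of them. ∎

We first bound transients. Let $G(z)=(I-zW)^{-1}=\sum_kz^kW^k$. For $e=(i,j)$,

$$\partial_eG=z\,G\,\mathbf e_i\mathbf e_j^\top G. \tag{S2}$$

The next proof combines fractional moments, as used in localization theory [12], with Jensen's formula.

**Theorem S3.** *Let $1/L\le\eta\le1/2$. With probability at least $1-1/(4L)$, if $m\le1-\eta$ then*
$$\|W^k\|\le \exp(CD\eta^{-1}\log L)\,(m+\eta/4)^k\qquad\text{for all }k\ge0 .$$

*Proof.* Let $t(z)\ge1$ be the least number such that $|\partial_ef|\le t(z)|f|$ for all edges $e$ and all $f$ among $\det(I-zW)$ and the entries of $G(z)$. Lemma S2 gives $\langle t(z)^{1/2}\rangle\le L^C$ for each $z$.

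Consider the circles $|z|=1/\theta_1$, where $\theta_1\in(0,1]$ is a multiple of $\eta/8$. By Markov's inequality, with the stated probability the mean of $t^{1/2}$ over each of these circles is at most $L^C$. Choose the circle with $m<\theta_1\le m+\eta/8$, and write $\mathrm M$ for the mean over it. By concavity, $\mathrm M\log t\le C\log L$.

For an edge $e=(i,j)$ we have $zG_{ji}=-\partial_e\log\det(I-zW)$, so $|zG_{ji}|\le t$. The identity $G=I+zWG$ then gives $|G_{ii}|\le2L^2t$. Each $G_{ii}$ is holomorphic on the closed disc and equals $1$ at $0$. Hence $\mathrm M\log|G_{ii}|\ge0$, and

$$\mathrm M\log^+\frac1{|G_{ii}|}\le \mathrm M\log^+|G_{ii}|\le C\log L .$$

For any unit $p$ and edge $e=(i,j)$, Eq. (S2) gives $\partial_eG_{pj}=zG_{pi}G_{jj}$. As $|z|\ge1$, it follows that $|G_{pi}|\le t\,|G_{pj}|/|G_{jj}|$. Iterating along a shortest path from $p$ to an arbitrary unit $i$ yields $\mathrm M\log^+|G_{pi}|\le CD\log L$.

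On the smaller circle $|z|=1/(m+\eta/4)$, the Poisson kernel is at most $16/\eta$. Thus $\log|G_{pi}|\le CD\eta^{-1}\log L$ there, and Cauchy's estimate completes the proof. ∎

## Supp. 4 Two lemmas from complex analysis

The first lemma uses the generating function of the Meixner polynomials. The second is a classical type of minimum modulus estimate [13].

**Lemma S4.** *Let $0<\nu<1$ and $n\ge1$. There is a polynomial $P$ of degree at most $n$ with $P(0)=1$ and $|P(l)|\le\nu^{n-l}/(1-\nu)$ for all integers $l\ge1$. The absolute values of its coefficients sum to at most $(n+1)2^{n+1}$.*

*Proof.* With $y=1/(1-x)$, put

$$F=1+\frac{x}{1-x}\Big(\frac{\nu^2-x}{1-x}\Big)^n=1+(y-1)\big(1-(1-\nu^2)y\big)^n .$$

This is a combination of $y,\dots,y^{n+1}$ whose coefficients have absolute sum at most $2^{n+1}$. The coefficient of $x^l$ in $y^{q+1}$ is $\binom{l+q}{q}$, a polynomial in $l$ with nonnegative coefficients summing to $q+1$. Define $P(l)$ as the coefficient of $x^l$ in $F$. On $|x|=\nu$ we have $|\nu^2-x|=\nu|1-x|$, so $|F-1|\le\nu^n/(1-\nu)$. Cauchy's estimate gives the claim. ∎

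**Lemma S5.** *Let $f$ be holomorphic on the closed unit disc, with $|f|\le1$ and $f(0)\ne0$. Suppose $|x|\le1-\kappa$, and $x$ has distance at least $\varrho\in(0,1/2]$ from the zeros of $f$. Then*
$$\log\frac1{|f(x)|}\le\frac8\kappa\,\log\frac2\varrho\;\log\frac1{|f(0)|}.$$

*Proof.* Factor $f$ into Blaschke factors and a function of modulus at most $1$ without zeros in the open disc. It suffices to treat each factor. The zero-free factor is covered by Harnack's inequality.

Let $f$ be the Blaschke factor with zero $a$. If $1-|a|\le\kappa/2$, then $|x-a|\ge(1-|x|)/2$, and

$$\log\frac1{|f(x)|}=\frac12\log\Big(1+\frac{(1-|x|^2)(1-|a|^2)}{|x-a|^2}\Big)\le\frac8\kappa(1-|a|).$$

Otherwise, $\log(1/|f(x)|)\le\log(2/\varrho)\le(2/\kappa)(1-|a|)\log(2/\varrho)$. In both cases we conclude with $1-|a|\le\log(1/|a|)$. ∎

## Supp. 5 Arbitrary wiring

We now show that the slowest mode cannot stay hidden beyond lags of order $D\log^2L$.

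**Theorem S6.** *There are absolute constants $C_1,C_2$ with the following property. Let $1/L\le\eta\le1/2$ and $C_1D\eta^{-1}\log L\le b\le L^4$. Put*
$$B=e^b,\qquad K=\lceil C_2\,b\,\eta^{-4}\log L\rceil,\qquad K_1=\lceil4K/\eta^2\rceil .$$
*With probability at least $1-1/(2L)$, if $m\le1-\eta$ then:*

*(a) $\Gamma\le B$, and $|r_k|\le B(m+\eta/4)^k$ for all $k$;*

*(b) if also $m>\eta$, then $|r_k|>2B(m-\eta/2)^k$ for some $1\le k\le K_1$.*

*Proof.* For a power series $u$, write $u[k]$ for its $k$-th coefficient and $\tilde u$ for its truncation to degrees at most $K$. Let $d_j$ be the distance from $j$ to $o$, and put

$$g_j=G_{oj},\qquad c_j(k)=c(k;\mathbf e_j\mathbf e_j^\top)=\sum_{l\ge0}g_j[l]\,g_j[l+k],\qquad \mathcal E_{jk}=\tfrac12\Big(\sum_ew_e\partial_e-k-2d_j\Big).$$

As $L$ is large, $K_1\le L^{12}$. Consider the following functions of the weights, for all units $j$, edges $e$ and integers $0\le k,n\le L^{13}$:

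- $c(k)$ and $\partial_ec(k)$;
- $\mathcal E_{jk}^{\,n}c_j(k)$;
- $\partial_e^{\,n}g_j[k]$;
- the successive derivatives of $g_j[d_j]$ with respect to the edges of a fixed shortest path from $j$ to $o$.

These are at most $L^C$ rational functions of degree at most $L^C$. By Lemma S2, with probability at least $1-1/(4L)$ all of them satisfy

$$|\partial_ef|\le\Lambda|f|\quad\text{for every edge }e,\qquad\Lambda=L^C. \tag{S3}$$

Fix $W$ with $m\le1-\eta$ for which Eq. (S3) and Theorem S3 hold. The rest of the proof is deterministic.

Differentiating $g_j[d_j]$ along the whole path gives $1$, so $|g_j[d_j]|\ge\Lambda^{-D}$. With $\mu=m+\eta/4$ and $H=CD\eta^{-1}\log L$ we therefore have

$$\|W^k\|\le e^H\mu^k,\qquad \Gamma\le2Le^H,\qquad |g_j[d_j]|\ge e^{-H},\qquad e^H\ge16L^2. \tag{S4}$$

No constant $C$ in this proof depends on $C_1$ or $C_2$. We choose $C_1$ so large that $e^b$ exceeds each of the finitely many factors $(Le^H)^C$ that occur. Then (a) follows from Eq. (S1).

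For (b), put $\theta=m-\eta/2\ge\eta/2$. Assume, for a contradiction, that $|r_k|\le2B\theta^k$ for all $k\le K_1$.

*Step 1: separating the noise sources.* Let $S=I+(s-1)\mathbf e_j\mathbf e_j^\top$. The matrix $S^{-1}WS$ has the same wiring as $W$, and

$$S_{oo}^2\;c(k;Q)\big|_{S^{-1}WS}=c(k;SQS)\big|_W .$$

The right side is quadratic in $s$, and the coefficient of $s^2$ is $Q_{jj}c_j(k)$. Differentiate twice at $s=1$ and apply Eq. (S3) to the left side. This gives $|c_j(k)|\le L^C|c(k)|$, and hence

$$|c_j(k)|\le e^{2b}\theta^k\qquad(k\le K_1). \tag{S5}$$

*Step 2: from correlations to responses.* Fix $j$ and put $y_l=g_j[d_j+l]$. Then $c_j(k)=\sum_{l\ge0}y_ly_{l+k}$. The $l$-th term is homogeneous of degree $2l+k+2d_j$ in the weights, so $\mathcal E_{jk}$ multiplies it by $l$. Termwise differentiation is allowed because $m<1$.

Take $P$ from Lemma S4 with $\nu=1-\eta/2$ and $n=\lceil6H/\eta\rceil$. For $k\le K_1$, Eq. (S3) gives

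$$\Big|\sum_{l\ge0}P(l)\,y_ly_{l+k}\Big|=|P(\mathcal E_{jk})\,c_j(k)|\le L^{Cn}|c_j(k)|.$$

Since $\nu-\mu\ge\eta/4$, Eq. (S4) gives

$$\sum_{l\ge1}|P(l)y_l|\le8e^H\nu^n/\eta^2\le|y_0|/2.$$

Isolating the term $l=0$ and using Eq. (S5), we obtain for $k\le K_1$

$$|y_k|\le A\,\theta^{\min(k,K)}+\tfrac12\sup_{k'\ge k}|y_{k'}|,\qquad \log A= Cb\eta^{-1}\log L .$$

This also holds for $k>K_1$, because there $|y_k|\le e^H\mu^{K_1}\le e^He^{-2K/\eta}\le e^H\theta^K$. Taking the supremum over all indices from $k$ on gives $|y_k|\le2A\theta^{\min(k,K)}$. Shifting the index by $d_j$ costs at most a factor $(2L)^D$. Hence

$$|g_j[k]|\le e^\beta\theta^{\min(k,K)}\quad\text{for all }j,k,\qquad \beta=Cb\eta^{-1}\log L\ge b. \tag{S6}$$

Define

$$\varepsilon=e^{3\beta}(\theta/m)^K\le\exp\big(3\beta-\tfrac12C_2\,b\,\eta^{-3}\log L\big). \tag{S7}$$

*Step 3: a point near the dominant pole where no $\tilde g_j$ is small.* Let $\lambda$ be an eigenvalue of $W$ with $|\lambda|=m$. Put

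$$p_j(z)=\sum_{|k|\le K}c_j(|k|)\,z^k .$$

By Eq. (S5), $|p_j|\le e^{3b}$ on $\theta\le|z|\le1/\theta$. By Eq. (S4), $p_j$ differs from $|g_j|^2$ on the unit circle by at most $e^b\mu^K$.

On that circle, $b-\log|g_j|$ is nonnegative. By Jensen's formula and Eq. (S4), its mean is at most $2b$. Consider the arc of length $\eta/4$ centered at the direction of $1/\lambda$. It contains a point $z_j$ with $|g_j(z_j)|\ge e^{-16\pi b/\eta}$. For large $C_2$, it follows that $|p_j(z_j)|\ge e^{-Cb/\eta}$.

In particular no $p_j$ vanishes identically, so together they have at most $2NK$ zeros. Let $s_0=1/(8\Lambda L^3)$. We can choose $s\in[s_0,2s_0]$ such that

$$z_*=(1-s)/\lambda$$

has distance at least $s_0/(8NK)\ge L^{-C}$ from all these zeros. Note that $1\le|z_*|<1/m$.

Let $\rho=\log(1/\theta)\le2/\eta$, and consider $f(x)=e^{-3b}p_j(z_je^{\rho x})$ on the unit disc. We have $z_*=z_je^{\rho x}$ for an $x$ with

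$$\rho|x|\le\log(1/m)+\eta/8\le\rho-3\eta/8,$$

so $|x|\le1-\eta^2/8$. The map $x\mapsto z_je^{\rho x}$ is $4L^2$-Lipschitz on the disc, so this $x$ has distance at least $L^{-C}$ from the zeros of $f$. Lemma S5 yields $|p_j(z_*)|\ge\exp(-Cb\eta^{-3}\log L)$.

By Eq. (S6), each coefficient of $p_j(z)-\tilde g_j(z)\tilde g_j(1/z)$ is at most $\Gamma e^\beta\theta^K$ in modulus. At $z_*$ this difference is therefore at most $\varepsilon$. Since $|\tilde g_j(1/z_*)|\le\Gamma$, we conclude for large $C_2$ that

$$|\tilde g_j(z_*)|\ge\gamma:=\exp(-Cb\eta^{-3}\log L)\qquad\text{for all }j. \tag{S8}$$

By Eq. (S7), we may now fix $C_2$ so large that in addition

$$\varepsilon\,(2+2e^{3\beta}/\gamma)\le\gamma. \tag{S9}$$

*Step 4: the contradiction.* For an edge $e=(i,j)$ define the power series

$$u_n=g_i\,(zG_{ji})^n,\qquad F_n=u_n\,\mathbf e_j^\top G .$$

Iterating Eq. (S2) gives $\partial_e^{\,n+1}(\mathbf e_o^\top G)=(n+1)!\,zF_n$. Hence Eqs. (S3) and (S6) imply, for $k,n\le K$,

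$$\|F_n[k]\|\le\Lambda^ne^{2\beta}\theta^k,\qquad\text{and so}\qquad |z_*|^{K+1}\|F_n[K]\|\le\Lambda^n\varepsilon/L^2 .$$

Truncating the identity $F_n(I-zW)=u_n\mathbf e_j^\top$ gives $\tilde F_n(I-zW)=\tilde u_n\mathbf e_j^\top-z^{K+1}F_n[K]W$. Evaluate this at $z_*$ and multiply by the exact resolvent $G_*=G(z_*)$:

$$\tilde F_n(z_*)=\tilde u_n(z_*)\,\mathbf e_j^\top G_*-z_*^{K+1}F_n[K]\,W G_* . \tag{S10}$$

We use this identity twice. First take $n=0$ and one outgoing edge of each unit $j$. With Eq. (S8), we get $\gamma\|G_*\|\le e^{3\beta}+\varepsilon\|G_*\|$. By Eq. (S9), $\|G_*\|\le2e^{3\beta}/\gamma$.

Second, take the $i$-th component of Eq. (S10). Since $u_{n+1}=z(F_n)_i$, we have $\tilde u_{n+1}=z(\tilde F_n)_i-z^{K+1}F_n[K]_i$. Thus, for $n\le K$,

$$\big|\tilde u_{n+1}(z_*)-z_*(G_*)_{ji}\,\tilde u_n(z_*)\big|\le\Lambda^n\varepsilon\,(1+\|G_*\|)\le\Lambda^n\gamma. \tag{S11}$$

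It remains to choose the edge. Every eigenvalue $\lambda'$ of $W$ contributes to $\operatorname{tr}G_*$ a term $1/(1-z_*\lambda')$ with positive real part, and $\lambda$ contributes $1/s$. Therefore

$$\Big|\sum_{(i,j)}W_{ij}\,z_*(G_*)_{ji}\Big|=|\operatorname{tr}G_*-N|\ge4\Lambda L^3-N .$$

So some edge has $|z_*(G_*)_{ji}|\ge2\Lambda$. For this edge put $q_n=|\tilde u_n(z_*)|/\Lambda^n$. Then $q_0\ge\gamma$ by Eq. (S8), and $q_{n+1}\ge2q_n-\gamma$ by Eq. (S11). It follows that $q_{K+1}\ge\gamma$. But $u_{K+1}$ is divisible by $z^{K+1}$, so $q_{K+1}=0$. This contradiction proves (b). ∎

**Corollary S7.** *Let $\eta$ and $B$ be as in Theorem S6, and let $\log T\ge C\eta^{-7}\log B\,\log L$. Then*
$$\mathrm P\big[\,m\le1-\eta\ \text{ and }\ |\hat m-m|>\eta\,\big]\le1/L .$$
*For the smallest admissible $B$, the condition on $T$ reads $\log T\ge C\eta^{-8}D\log^2L$.*

*Proof.* Work on the event of Theorem S6, with $m\le 1-\eta$. As $\Gamma\le B$, Lemma S1 bounds all sampling errors by $T^{-1/4}$, except with probability at most $1/(2L)$. Part (a) then gives $\hat m\le m+\eta/4$, which settles the case $m\le\eta$.

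Otherwise take $k$ from part (b), and put $\theta=m-\eta/2$. We have $\log T\ge8K_1/\eta$, so $k\le T^{1/8}$ and $B\theta^k\ge2T^{-1/4}$. Hence $|\hat r_k|>B\theta^k+T^{-1/4}$, and $\hat m>\theta$. ∎

*Remark.* The choice $\log B=\sqrt{\log T}$ requires no knowledge of $N$, $D$, $L$ or $\eta$. It gives the same conclusion once $\log T\ge C\eta^{-14}(D\log L)^2$, by Corollary S7 with $L$ replaced by $\max(L,\log T)$.

## Supp. 6 All-to-all wiring

In this section all $N^2$ pairs are edges. The resulting precision parallels that of the power method with a random start [14].

**Theorem S8.** *With probability at least $1-1/(2L)$, if $m\le1-1/L$ then $\Gamma\le L^C$ and*
$$(L(k+1))^{-C}m^k\le|r_k|\le(L(k+1))^Cm^k\qquad\text{for all }k\ge0 .$$

*Proof.* Write $\lesssim$ for inequality up to a factor $(L(k+1))^C$. Apply Lemma S2 with failure probabilities that are summable in $k$. With the stated probability, $|\partial_ef|\lesssim|f|$ for all $k$, all $e$, and all $f$ among $\operatorname{tr}W^{k+1}$, $c(k)$ and the entries $(W^k)_{oj}$.

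Since $\partial_{(i,j)}\operatorname{tr}W^{k+1}=(k+1)(W^k)_{ji}$, we get $\|W^k\|\lesssim m^k$. This bounds $\Gamma$, and Eq. (S1) gives the upper bound on $r_k$.

For the lower bound, differentiate along $(I+sY)^{-1}W(I+sY)$ at $s=0$. If row $o$ of $Y$ is zero, the derivative of $c(k;Q)$ is $c(k;YQ+QY^\top)$.

Every symmetric matrix $\Delta$ can be written as $(\Delta_{oo}/Q_{oo})Q+Z+Z^\top$, where row $o$ of $Z$ is zero and $\|Z\|\le L^C\|\Delta\|$. Taking $Y=ZQ^{-1}$ shows that $|c(k;\Delta)|\lesssim\|\Delta\|\,|c(k)|$.

Choose a symmetric $\Sigma'$ of norm $1$ with $\Sigma'\mathbf e_o=\mathbf e_j$, and put $\Delta=\Sigma'-W\Sigma'W^\top$. Then $c(k;\Delta)=(W^k)_{oj}$, so $|(W^k)_{oj}|\lesssim|c(k)|$.

Finally take $Y=\mathbf e_o\mathbf e_i^\top$. The derivative of $(W^k)_{oj}$ is then $(W^k)_{oo}\delta_{ij}-(W^k)_{ij}$. Hence $m^k\le\|W^k\|\lesssim|c(k)|\lesssim|r_k|$. ∎

**Corollary S9.** *Let $1/L\le\delta\le1/2$, $T\ge L^{C/\delta}$ and $B=T^{\delta/100}$. Then*
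$$\mathrm P\big[\,1/L\le m\le1-1/L\ \text{ and }\ |\hat\tau/\tau-1|>\delta\,\big]\le1/L .$$

*Proof.* Work on the event of Theorem S8, with all sampling errors at most $T^{-1/4}$ (Lemma S1). We have $\sup_k(L(k+1))^Cm^{k\delta/2}\le L^{C}\le B$. Thus $\hat m\le m^{1-\delta/2}$.

Next take $k=\lfloor\tau\log T/8\rfloor$. Then $T^{-1/8}\le m^k\le T^{-1/10}$. As $\tau\le L$, we also have $1\le k\le T^{1/8}$ and $(L(k+1))^C\le B$. Therefore

$$|\hat r_k|-T^{-1/4}\ge m^k/B-2T^{-1/4}\ge m^k/(2B).$$

It follows that $\hat m^k\ge m^k/(2B^2)\ge m^kT^{-\delta/20}\ge m^{k(1+\delta/2)}$. The two bounds on $\hat m$ give the claim. ∎

## Supp. 7 Limits for all estimators

We use Le Cam's method with two mixtures [15]. A chain of relay units with disordered feedback masks the autocorrelation at short lags. At longer lags, the remaining signal lies below the sampling noise.

Put $\sigma=N^{-10}$, let $2\le K\le N/2$, and label the recorded unit $0$. A *masked ensemble* is defined as follows.

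- The wiring contains the edges $j\to0$ for $0\le j<K$, and $j-1\to j$ for $1\le j<K$.
- The weights are $W=\bar W+U$, where $U$ has independent entries, uniform on $[-\sigma,\sigma]$, on the edges. We require $m<1$ for all realizations.
- The mean $\bar W$ is block diagonal. Its first block, on the units $0,\dots,K-1$, has the entries $\bar W_{j,j-1}=1/2$ and is otherwise zero.
- We have $h=0$. The noise is i.i.d. Gaussian with $Q=\operatorname{diag}(e^{x_0},1,\dots,1)$, where $x_0$ is drawn once, uniformly on $[-\sigma,\sigma]$ and independently of $W$.
- Let $V$ be $W$ without row and column $0$. For all realizations and every $j\ne0$ with an edge to $0$,
$$\sum_{k\ge0}\|\mathbf e_j^\top V^k\|\,2^{\min(k,K)}\le N^2. \tag{S12}$$

**Lemma S10.** *Consider two masked ensembles with the same $N$ and $K$, and let $T\le2^K$. Their laws of $(a_1,\dots,a_T)$ have total variation distance $O(N^{-1}+2^{-K/2})$.*

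*Proof.* The norm $\|f\|_*=\sum_{k\in\mathbb Z}|f[k]|\,2^{\min(|k|,K)}$ on Laurent series is submultiplicative. Put

$$v=(W_{j0})_{j\ne0},\qquad R=(I-zV)^{-1},\qquad y=z\sum_{j\ne0}W_{0j}\,\mathbf e_j^\top R,\qquad \varphi=zW_{00}+z\,yv .$$

Row $0$ of $G$ is $(1,y)/(1-\varphi)$. The spectral density of $a_t$ on $|z|=1$ is therefore

$$S(z)=\frac{e^{x_0}+y(z)\,y(1/z)^\top}{(1-\varphi(z))(1-\varphi(1/z))}.$$

Write $x_k=W_{0,k-1}$ for $1\le k\le K$, and condition on all other weights. We allow complex $x=(x_0,\dots,x_K)$ with $|x_k|\le2\sigma$.

Bars denote quantities computed from $\bar W$. The vector $\bar R\bar v$ has the entries $2^{-j}z^{j-1}$ for $1\le j<K$ and is otherwise zero. Moreover,

$$Rv-\bar R\bar v=R\big[(v-\bar v)+z(V-\bar V)\bar R\bar v\big].$$

Put $\varphi_0=\sum_{k=1}^Kx_k2^{1-k}z^k$, so that $\|\varphi_0\|_*\le4K\sigma$. By Eq. (S12), $\|\varphi-\varphi_0\|_*\le CN^5\sigma^2$, and each entry of $y$ has norm at most $CN^3\sigma$. Expanding the logarithms gives

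$$\log S=x_0+\varphi_0(z)+\varphi_0(1/z)+\psi,\qquad\|\psi\|_*\le CN^7\sigma^2=C\sigma N^{-3},$$

where $\psi$ is holomorphic in $x$.

Define $\Phi(x)_0=(\log S)[0]$ and $\Phi(x)_k=2^{k-1}(\log S)[k]$ for $1\le k\le K$. Each coordinate of $\Phi(x)-x$ is $O(\sigma N^{-3})$. By Cauchy's estimate, its partial derivatives are $O(N^{-3})$ on the real cube $[-\sigma,\sigma]^{K+1}$.

Thus $\Phi$ is injective on this cube, has Jacobian determinant $1+O(1/N)$, and maps into the cube enlarged by a factor $1+O(N^{-3})$. The law of $\Phi(x)$ is therefore within $O(1/N)$ of the uniform law on the cube in total variation. This holds for both ensembles.

We can hence couple the ensembles so that, except with probability $O(1/N)$, the two functions $\log S$ have equal coefficients for $|k|\le K$. They then differ by at most $2^{-K}$ on the unit circle. The two Toeplitz covariance matrices bound each other within a factor $\exp(2^{-K})$, so the Kullback–Leibler divergence of the two Gaussian recordings is at most $T4^{-K}\le2^{-K}$. Pinsker's inequality completes the proof. ∎

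**Theorem S11.** *Consider heterogeneous PARs with $L=N^{10}$, Gaussian noise and $m\le0.8$. The following holds for large $N$, even if the estimator knows the wiring.*

*(a) Fix $0<\delta\le1/8$, and let $T\le\frac12N^{1/(4\delta)}$. No estimator achieves $|\hat\tau/\tau-1|\le\delta$ with probability $2/3$ for every such PAR with all-to-all wiring and $m\ge1/2$.*

*(b) Let $3\le D\le\sqrt N$ and $\log T\le cD\log^2N$, where $c>0$ is an absolute constant. There is a wiring diagram of diameter at most $D$ on which no estimator achieves $|\hat m-m|\le1/20$ with probability $2/3$ for every such PAR.*

*Proof.* In each case we construct two masked ensembles for which no value is a successful estimate under both. Both are mixtures over $x_0$ of admissible PARs. A successful estimator would force their total variation distance to be at least $1/3$, contrary to Lemma S10.

(a) Let $K=\lfloor\log_2N/(4\delta)\rfloor$. Outside the first block, take $\bar W=\operatorname{diag}(\lambda,0,\dots,0)$, with $\lambda=2^{\delta-1}$ or $\lambda=2^{4\delta-1}$. Then $\|V\|\le\lambda+N^{-9}$, and the sum in Eq. (S12) is at most $CK2^{4\delta K}\le N^2$.

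The other blocks of $\bar W$ have norm at most $1/2<\lambda$, and $\|U\|\le N^{-9}$. Hence $m\to\lambda$ uniformly as $N\to\infty$. The ratio of the two autocorrelation times tends to $(1-\delta)/(1-4\delta)$, which exceeds $(1+\delta)/(1-\delta)$.

(b) Put $p=\lfloor\frac18\log N\rfloor$, $J=D-2$ and $K=\lfloor Jp\log_2N\rfloor$. Then $T\le2^K$ if $c$ is small enough.

*The filter.* Take the companion matrix of $(\zeta+3/4)^{p+1}$, with its coefficients in the first row and ones on the subdiagonal. Add $\frac34I$ and call the result $M$. This matrix is nilpotent, and $\|M\|\le\sqrt N$. Cramer's rule and Hadamard's inequality give

$$\|(\zeta-M)^{-1}\|\le32^{p+1}\le\sqrt N$$

on $|\zeta|=1/4$. By the maximum principle, the same holds for $|\zeta|\ge1/4$. We call the first unit of this block its *hub*.

*The network.* After its first block, $\bar W$ consists of $J$ copies of $M$ with hubs $j_1,\dots,j_J$, one unit $j_{J+1}$ with self-coupling $\lambda\in\{0,3/4\}$, and zeros for the remaining units. The wiring consists of:

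- the nonzero entries of the first block and of the copies of $M$;
- loops at $0$ and at $j_{J+1}$;
- edges from each hub to all units of its block;
- edges in both directions along the path $0,j_1,\dots,j_{J+1}$;
- edges in both directions between $0$ and each relay unit or remaining unit.

Its diameter is at most $J+2=D$. The resolvent of $\bar W$ has norm at most $\sqrt N$ on $\{|\zeta|\ge0.6,\ |\zeta-\lambda|\ge0.01\}$. Since $\|U\|\le N^{-9}$, we get $m\le0.6$ for $\lambda=0$, and $|m-3/4|\le0.01$ for $\lambda=3/4$.

*Verification of Eq. (S12).* For the relay units and the remaining units, the sum is at most $2K$. It remains to treat $j_1$.

Let $Z$ be the diagonal block of $V$ formed by the $J$ filters and $j_{J+1}$. If $\lambda=0$, Cauchy's formula on $|\zeta|=1/4$ gives $\|Z^k\|\le\sqrt N4^{-k}$, which suffices.

If $\lambda=3/4$, we use in addition the circle $|\zeta-3/4|=N^{-8}$, on which the resolvent of $Z$ has norm at most $2N^8$. This circle encloses one simple eigenvalue $\lambda'$, whose spectral projection $\Pi$ satisfies

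$$\|\Pi\|\le2,\qquad\|Z^k-\lambda'^{\,k}\,\Pi\|\le\sqrt N\,4^{-k}.$$

Let $v$ be the corresponding right eigenvector. Denote its entries in one filter by $v_0,\dots,v_p$, starting at the hub. For $1\le i\le p$,

$$(\lambda'-Z_{ii})\,v_i=Z_{i,i-1}v_{i-1}+\mathbf 1_{i>1}Z_{i0}v_0 .$$

Here $|\lambda'-Z_{ii}|\le2N^{-8}$, $|Z_{i,i-1}-1|\le\sigma$, and $|Z_{i0}|\le\sigma$ for $i>1$. Induction on $i$ gives $|v_{i-1}|\le|v_i|/N$. Hence $|v_0|\le N^{-p}|v_p|$.

The $r$-th filter receives outside input only from $j_{r-1}$ and $j_{r+1}$, through weights of size at most $\sigma$. For $r=1$ we set $v(j_0)=0$. The resolvent of the filter at $\lambda'$ has norm at most $2\sqrt N$, so

$$|v(j_r)|\le\tfrac12N^{-p}\big(|v(j_{r-1})|+|v(j_{r+1})|\big).$$

Induction on $r$ gives $|v(j_r)|\le N^{-p}|v(j_{r+1})|$. As $\Pi$ has rank one, $\|\mathbf e_{j_1}^\top\Pi\|\le2N^{-Jp}\le2\cdot2^{-K}$. The sum in Eq. (S12) is thus at most $2\sqrt N+10\le N^2$. ∎
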